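\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,hyperref}
\usepackage{fullpage}

\numberwithin{equation}{section}
\def\e{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Sampling, Metric Entropy and the Volume of an Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q$ be a totally bounded set in a Hilbert space, with Kolmogorov entropy $H(\e,Q)$. Batenkov, Friedland and Yomdin deduced from the Johnson-Lindenstrauss lemma that $\frac{20}{1-p}H(\e/6,Q)$ random orthonormal measurements recover any given $x\in Q$ to within $\e$, with probability at least $p$. We give a short self-contained proof for the same measurements. It uses one reflection and the volume of one ellipsoid, and no concentration inequality. The constant $20$ becomes $4$, and the approximation assumption on $Q$ is not needed.
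\end{abstract}

\maketitle

\section{Introduction}

In this paper we give a simple proof of the main theorem of \cite{BFY}, which bounds the ``sampling entropy'' of a set by its metric entropy. Throughout, $V$ is a real Hilbert space with norm $|\cdot|$, the set $Q\subset V$ is non-empty and relatively compact, and $\pi_E$ is the orthogonal projection onto a subspace $E$. A measurement of $x\in V$ is the exact value of $\langle x,e\rangle$ for a known vector $e$.

\begin{definition}
For $r>0$ let $M(r,Q)$ be the least number of closed balls of radius $r$ whose union contains $Q$. The Kolmogorov entropy of $Q$ is $H(r,Q)=\log_2M(r,Q)$.
\end{definition}

Random measurements are drawn inside a finite-dimensional subspace $E\subset V$ by the following procedure $\mathcal P$: for $i=1,\dots,n$ the vector $e_i$ is uniformly distributed among the unit vectors of $E$ orthogonal to $e_1,\dots,e_{i-1}$. Given an accuracy $\e>0$, we call $E$ \emph{admissible} if
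\begin{equation}\label{adm}
|x-\pi_Ex|\le \e/3\qquad\text{for all }x\in Q.
\end{equation}

Assumption A of \cite{BFY} asks for an orthonormal basis such that the span $V_d$ of its first $d$ vectors satisfies $|x-\pi_{V_d}x|\le Cd^{-\beta}|x|$ for all $d$ and all $x\in Q$, with some $C,\beta>0$. There $\mathcal P$ is run in $E=V_d$, with $d$ chosen to make this error at most $\e/6$. That subspace is admissible. Admissible subspaces also exist without Assumption A: take the span of a finite $\e/3$-net. Some dependence of $\mathcal P$ on $Q$ is unavoidable (see Section \ref{comments}).

\begin{definition}
Fix $\e>0$, an admissible $E$, and $0<p<1$. The sampling entropy $N(\e,p,Q)$ is the least $n$ for which some rule turns the vectors $e_1,\dots,e_n$ drawn by $\mathcal P$ and the values $\langle x,e_i\rangle$ into a point $\hat x$, so that $\Prob\{|x-\hat x|\le\e\}\ge p$ for every fixed $x\in Q$.
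\end{definition}

We prove the following statement.

\begin{theo}\label{main}
For every $Q$ as above, every $\e>0$ and $0<p<1$, and every admissible $E$,
\begin{equation}\label{one}
N(\e,p,Q)\le \frac{4}{1-p}\,H\Bigl(\frac\e6,Q\Bigr).
\end{equation}
Moreover, for every $0<r<\e/3$,
\begin{equation}\label{two}
N(\e,p,Q)\le\left\lceil\frac{H(r,Q)+\log_2\frac{2}{1-p}}{\log_2\frac{\e}{3r}}\right\rceil .
\end{equation}
\end{theo}

Theorem 1.1 of \cite{BFY} is \eqref{one} under Assumption A, for $E=V_d$, with $20$ in place of $4$. The whole proof is contained in Sections \ref{reversal} and \ref{proof}.

The idea is as follows. We reconstruct $x$ by the point of a net that best fits the measurements. This can fail only if a far point of the net looks at least as close to $x$ as the nearest one. So we never need to know the length of a projected vector. We only need to know \emph{which of two projected vectors is longer}. This question does not depend on scale, and so it reduces to the relative volume of a cone.

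\subsection{Some references}

The proof in \cite{BFY} applies the Johnson-Lindenstrauss lemma \cite{JL} to the net together with $x$. The difficulty lies in that lemma. Its standard elementary proof \cite{DG} bounds both tails of the length of a projected vector, by computing exponential moments and optimizing them.

The best-fit rule, followed by a union bound, is not new. The closest work known to us is that of Jalali and Maleki \cite[Theorem 1]{JM}, who analyze this rule for Gaussian matrices through Chernoff bounds for the two tails of the $\chi^2$ distribution. Indyk and Naor \cite{IN} also exploit the fact that finding a near neighbor requires less than preserving all distances.

Comparing two vectors along a random direction is an idea used by Kleinberg \cite{Kle}. For a Gaussian matrix $G$, the probability that $|Gu|\le|Gv|$ is the ``flipping probability'' of the pair $u+v$, $u-v$. Durrant and Kab\'an \cite{DK} computed it exactly and bounded it exponentially. A simplified derivation is given in \cite{KD}, and one through Student's distribution in \cite{TBN}. Bounding the measure of a cone by placing its intersection with the unit ball in a body of known volume is the method used for spherical caps by Ball \cite{Ball} and Tkocz \cite{Tko}. A different comparison of random orthonormal systems with Gaussian matrices, based on convexity, is due to Tropp \cite{Tro}.

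Our contribution is the proof of Lemma \ref{rev}, which we have not seen elsewhere. It replaces the two tail estimates, or the exact distribution, by a single inclusion of sets. No integral is evaluated, and no normalization or threshold is chosen. It also covers the orthonormal measurements that the theorem requires.

\section{Order reversal lemma}\label{reversal}

\begin{lemma}\label{rev}
Let $1\le n<d$, and let $W$ be the span of $n$ vectors drawn by $\mathcal P$ in $\R^d$. If $u,v\in\R^d$ satisfy $u\ne0$ and $|v|\le t|u|$ with $t>0$, then
$$
\Prob\{|\pi_Wu|\le|\pi_Wv|\}\le 2(2t)^n .
$$
\end{lemma}

\begin{proof}
Let $G$ be an $n\times d$ matrix with independent standard normal entries. Orthonormalizing its rows realizes $\mathcal P$, so we may take $W$ to be the row space of $G$. Then $G=G\pi_W$.

\smallskip

\emph{The reflection.} Condition on $W$. Since the law of $G$ is invariant under all orthogonal maps of $\R^d$, its conditional law is invariant under those that preserve $W$. Write $\pi_Wu=|\pi_Wu|\,a$ and $\pi_Wv=|\pi_Wv|\,b$, with unit vectors $a,b\in W$. The reflection in $(a-b)^\perp$ (the identity if $a=b$) preserves $W$ and exchanges $a$ and $b$. Hence $|Ga|\le|Gb|$ with conditional probability at least $1/2$. As $|Gu|=|\pi_Wu||Ga|$ and $|Gv|=|\pi_Wv||Gb|$, we get
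\begin{equation}\label{half}
\Prob\{|\pi_Wu|\le|\pi_Wv|\}\le 2\,\Prob\{|Gu|\le|Gv|\}.
\end{equation}

\smallskip

\emph{The ellipsoid.} After scaling and an orthogonal change of coordinates, $u=(1,0,\dots,0)$ and $v=(v_1,v_2,0,\dots,0)$, with $v_1^2+v_2^2\le t^2$. The inequality $|Gu|\le|Gv|$ then says that the pair formed by the first two columns of $G$ lies in the cone
$$
K=\{(X,Y)\in\R^n\times\R^n:\ |X|\le|v_1X+v_2Y|\}.
$$
This pair has a uniformly distributed direction in $\R^{2n}$. So it lies in $K$ with probability $\vol(K\cap B)/\vol(B)$, where $B$ is the unit ball of $\R^{2n}$. On $K\cap B$ we have $|Y|\le1$ and, by the Cauchy-Schwarz inequality, $|X|\le t$. Therefore
$$
K\cap B\subset\{(X,Y):\ |X|^2/t^2+|Y|^2\le2\}.
$$
This ellipsoid has $n$ semi-axes $\sqrt2\,t$ and $n$ semi-axes $\sqrt2$, so its volume is $(2t)^n\vol(B)$. Together with \eqref{half}, this proves the lemma.
\end{proof}

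\section{Entropy meets Order Reversal}\label{proof}

We now prove Theorem \ref{main}, beginning with \eqref{two}. Put $M=M(r,Q)$, and let $n$ be the right-hand side of \eqref{two}, so that $n\ge1$ and
\begin{equation}\label{choice}
2M(3r/\e)^n\le1-p .
\end{equation}
If $n\ge\dim E$, then $\dim E$ measurements determine $\pi_Ex$, which suffices by \eqref{adm}. So let $n<\dim E$.

\smallskip

\noindent{\bf I. Preprocessing.} Let $x_1,\dots,x_M$ be the centers of balls of radius $r$ covering $Q$. Draw $e_1,\dots,e_n\in E$ by $\mathcal P$, and let $W$ be their span.

\smallskip

\noindent{\bf II. Reconstruction.} Given the values $\langle x,e_i\rangle$, select the first index $j$ that minimizes
$$
\sum_{i=1}^n\bigl(\langle x,e_i\rangle-\langle x_j,e_i\rangle\bigr)^2=|\pi_W(x-x_j)|^2,
$$
and output $\hat x=\pi_Ex_j$.

\smallskip

\noindent{\bf End of the proof.} Fix $x\in Q$ and put $u_j=\pi_E(x-x_j)$. These vectors are not random, and $\pi_Wu_j=\pi_W(x-x_j)$ because $W\subset E$. Since the balls cover $Q$, we can fix $k$ with $|u_k|\le r$.

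Call $j$ \emph{bad} if $|x-\pi_Ex_j|>\e$. By \eqref{adm}, a bad $j$ has $|u_j|>2\e/3$. It can be selected only if $|\pi_Wu_j|\le|\pi_Wu_k|$. By Lemma \ref{rev}, applied in $E$ with $t=3r/(2\e)$, this has probability at most $2(3r/\e)^n$. There are at most $M$ bad indices, so \eqref{choice} gives $\Prob\{|x-\hat x|>\e\}\le1-p$. This proves \eqref{two}.

To obtain \eqref{one}, put $r=\e/6$, $H=H(r,Q)$ and $s=1/(1-p)$. If $H=0$, one ball covers $Q$, and we output its center without measuring. Otherwise $H\ge1$, and \eqref{two} gives
$$
N(\e,p,Q)\le H+2+\log_2s\le4sH .
$$
Theorem \ref{main} is proved. \qed

\begin{rem}
In \cite{BFY} the centers lie in $Q$, and $|x-\pi_Ex|\le\e/6$ on $Q$. In that case we may output the point $x_j\in Q$ itself, since $|x-x_j|>\e$ again forces $|u_j|>2\e/3$.
\end{rem}

\section{Examples}

All the applications of the main theorem in \cite[Section 4]{BFY} follow from \eqref{one}. When the entropy grows slowly, \eqref{two} gives more.

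\begin{corollary}
If $H(r,Q)=O(\log^2\frac1r)$ as $r\to0$, then $N(\e,p,Q)=O(\log\frac1\e)$ as $\e\to0$, for each fixed $p$.
\end{corollary}

\begin{proof}
For $\e<1$ take $r=\e^2/3$ in \eqref{two}. The numerator is $O(\log^2\frac1\e)$, and the denominator is $\log_2\frac1\e$.
\end{proof}

By \cite[Theorem 4.3]{BFY}, the hypothesis holds for the classes of univariate piecewise analytic functions considered there. So, for random measurements, their sampling bound improves from $\log^2\frac1\e$ to $\log\frac1\e$, as asked in \cite[Section 4.3]{BFY}. For Gaussian matrices, this gain of a logarithm from a finer net already appears in \cite[Corollary 1]{JM}.

\section{Some comments}\label{comments}

These comments are not used in the proof.

\smallskip

1. The introduction of \cite{BFY} describes $\mathcal P$ as depending on $V$ and the number of measurements alone, while the proof there runs it in a subspace $V_d$ chosen according to $Q$ and $\e$. We have followed the proof, because the bound is false for any procedure chosen independently of $Q$.

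To see this, let $V=\ell^2$, with standard basis $(f_k)$, and let $V_m$ be the span of $f_1,\dots,f_m$. For each $n\le80$ fix any law of orthonormal $n$-systems, and let $A:V\to\R^n$ be the random measurement map. Choose $m$ so that, for each such $n$, we have $A(V_m)=\R^n$ with probability at least $0.9$. Let $D$ be the unit ball of $V_m$, and put $Q_k=D\cup(D+13f_k)$ for $k>m$. Then $Q_k$ satisfies Assumption A with $C=k$ and $\beta=1$, and $H(1,Q_k)=1$.

Let $z$ be uniform in $D$. For a fixed $A$ with $A(V_m)=\R^n$, the vector $Az$ has a density. Since $Af_k\to0$, the total variation distance between the laws of $Az$ and $A(z+13f_k)$ tends to $0$. Now let $x$ be $z$ or $z+13f_k$, with equal probabilities. A reconstruction with accuracy $6$ tells these two cases apart, so it succeeds with probability at most $0.55+o(1)$ as $k\to\infty$. Hence, for large $k$, no $n\le80$ achieves $\e=6$ and $p=3/4$ for all $x\in Q_k$, although $\frac{20}{1-p}H(\e/6,Q_k)=80$.

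\smallskip

2. The proof also works for complex scalars. One takes $G$ complex Gaussian, and multiplies $b$ by a number of modulus one so that $\langle a,b\rangle$ is real. The ellipsoid then lies in $\R^{4n}$, and the bound in Lemma \ref{rev} becomes $2(2t)^{2n}$.

\end{document}
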